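# The Optimal Shortlist Exponent of Sign Codes on Gaussian Embeddings and the Exact Price of Random Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary quantization serves as a filter in vector search: Hamming distance selects a shortlist, which is then re-ranked exactly. Systems differ in the linear map they apply before taking signs. Some keep the coordinate axes, some rotate at random, and some learn the map. How short can the shortlist be, and which map makes it shortest?

We answer both questions for independent centered Gaussian queries and data in dimension $D$. We assume that the largest covariance eigenvalue is at most a constant times the average, that the code length is proportional to $D$, and that the database size satisfies $N\to\infty$ and $\log N=o(D)$. Over **all** linear maps, the shortest shortlist that contains the nearest neighbor with probability tending to one has size $N^{\gamma_*+o(1)}$. The exponent $\gamma_*$ is an explicit water-filling function of the spectrum, and it is attained by shrinking the spectrum and then rotating. At one bit per dimension, plain random rotation has exponent at most $\frac{\pi^2}{4}\gamma_*$, and **the factor $\pi^2/4$ is sharp**. The same law, with a different constant, holds for any fixed odd monotone multi-bit quantizer of standardized projections. It also holds for unquantized queries when the design is well conditioned.

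## 1 Introduction

Vector search systems disagree about what to do with an embedding before binarizing it. RaBitQ (Gao & Long, 2024) applies a random rotation, while QuIVer keeps the native axes (see Xiao, 2026). Learned hashing methods fit a rotation to the data. Xiao (2026) proposed to settle the disagreement with a Gaussian model of contrastive embeddings. That paper presents evidence that the full covariance $\Sigma$ controls the correlation between quantized and exact scores, and it fits a scaling law for this correlation.

Two steps separate this proposal from a design theory. The first leads from correlation, an average over typical pairs, to recall, which depends on the extreme tail of $N$ scores. The second leads from evaluating given designs to finding the best one. The second step needs a lower bound for every linear map, including maps with repeated or clustered hyperplanes, whose scores are far from Gaussian.

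We take both steps under the assumptions stated in the abstract (Assumption 1). Let $\lambda_1\ge\dots\ge\lambda_D>0$ be the eigenvalues of $\Sigma$, put $\lambda_j=0$ for $j>D$, and let $m$ be the code length. Given a constant $c>0$, define the water level $\theta$ and the exponent $\gamma_*$ by

$$
\theta=\frac cm\sum_{j\le m}(\lambda_j-\theta)_+,\qquad
F_*^2=\frac{\sum_{j\le m}\lambda_j(\lambda_j-\theta)_+}{\sum_j\lambda_j^2},\qquad
\gamma_*=1-F_*^2. \tag{1}
$$

The quantizers enter only through $c$, and Hamming ranking has $c=\pi^2/4-1$. Our results are as follows.

- **Best fidelity.** No choice of projections and weights gives a score correlation above $F_*$. This holds in every dimension, even with different projections for queries and data. An explicit map attains $F_*$ asymptotically (§4, Theorem 1).
- **From fidelity to recall.** A well-conditioned system with correlation $F\ge0$ ranks the true nearest neighbor at position $N^{1-F^2+o(1)}$ (§5.1, Theorem 2).
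- **Main theorem.** When queries and data share a linear map and a quantizer and the score is unweighted, $\gamma_*$ is the optimal shortlist exponent. No regularity condition is placed on the map (§5.2, Theorem 3).
- **The price of rotation.** For $m=D$, random rotation has exponent at most $(1+c)\gamma_*$. The factor cannot be reduced, even if the only competitor is the native coordinate system (§6, Theorem 4).

For example, suppose that a tenth of the eigenvalues equal $4.6$ and the rest equal $0.6$, with one bit per dimension. Hamming ranking then needs about $N^{0.83}$ candidates in the principal axes, $N^{0.38}$ after a random rotation, and $N^{0.24}$ with the optimal map.

## 2 Related Work

**Sign codes and learned rotations.** Random hyperplanes estimate angles (Charikar, 2002), and orthogonalizing them lowers the variance (Ji et al., 2012). Iterative quantization (Gong & Lazebnik, 2011) and isotropic hashing (Kong & Li, 2012) choose a rotation from the data. Morvan et al. (2018) justify equal coordinate variances by a criterion for nearby pairs. None of these works bounds the recall of an arbitrary arrangement of hyperplanes.

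**Covariance models of vector search.** Our starting point is Xiao (2026). Xiao & Cao (2026) study which search decisions survive quantization, and Herman (2026) predicts recall from embedding statistics. Hua & Xiao (2026) compute the Gaussian fidelity of sign codes against unquantized queries in a given basis. Tepper et al. (2026) derive the exact reconstruction error after an orthonormal projection and a random rotation, together with a simulation-based recall estimator. We optimize over all linear maps, with the shortlist size itself as the objective.

**Limits of quantization.** The closest predecessor of Theorem 1 is Shevchenko et al. (2023) on two-layer autoencoders, which correspond to our unquantized-query case. They solve the isotropic problem, and for general covariance they obtain a water-filling bound assuming tied weights. Theorem 1 needs no tying and allows both vectors to be quantized. Sao et al. (2026) prove a nuclear-norm bound for quantized matrix products under independent dither noise, whereas our quantization errors are deterministic and dependent. Ordentlich & Polyanskiy (2024) treat the mean squared error of unrestricted codes, and Harbuzova et al. (2026) bound a different price of universality. Our optimal filter has the classical reverse water-filling form (Berger, 1971), at a different water level.

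**Mathematical tools.** The exponent $1-F^2$ is what exactly bivariate normal scores would give, as in the theory of concomitants of order statistics (David & Galambos, 1974). Our tail estimate uses the Gaussian covariance identity in the manner of second-order Poincaré inequalities (Chatterjee, 2009), and the Hölder inequality of Chen et al. (2015). Lemma 5 is a rank–trace argument related to the Schur product bounds of Khare (2021). Lemma 10 is a constrained version of the transform of Forster (2002).

## 3 Preliminaries

### 3.1 Quantized Scores

Let $x=\Sigma^{1/2}z$ be a database vector and $y=\Sigma^{1/2}z'$ a query, where $z,z'\sim\mathcal N(0,I_D)$ are independent and $\Sigma\succ0$. The exact score is $T=\langle x,y\rangle=z^\top\Sigma z'$. Every standardized linear functional of $x$ has the form $\langle a,z\rangle$ with $|a|=1$.

A **quantizer** is an odd, nondecreasing function $q$ with finitely many values, scaled so that $\mathbb E[Zq(Z)]=1$ for $Z\sim\mathcal N(0,1)$. Fix a quantizer $q$, and let $\tilde q$ be a quantizer or the identity. A **system** consists of unit vectors $a_i,b_i$ and real weights $w_i$. Its score and noise constant are

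$$
S=\sum_{i=1}^m w_i\,q(\langle a_i,z\rangle)\,\tilde q(\langle b_i,z'\rangle),
\qquad c=\mathbb E\,q(Z)^2\cdot\mathbb E\,\tilde q(Z)^2-1 .
$$

Let $A$ and $B$ be the matrices with rows $a_i$ and $b_i$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

The **coordinate system of $Wx$** uses the standardized coordinates of $Wx$ and $Wy$, so that $A=B$ and $w_i=1$. A system is **symmetric** if $A=B$, $w_i=1$ and $\tilde q=q$. For $q\propto\operatorname{sign}$, the symmetric systems are exactly the rankings by $d_H(\operatorname{sign}Wx,\operatorname{sign}Wy)$, with $W$ any matrix with nonzero rows.

### 3.2 Fidelity and Recall

The **fidelity** $F$ is the Pearson correlation of $S$ and $T$. Xiao (2026) uses the Spearman correlation, but it is the Pearson version that enters the exponent.

Draw $N$ independent database vectors and one query. The nearest neighbor is the vector with the largest $T$. Its **rank** $\mathcal R$ is its position when the database is sorted by decreasing $S$, with ties broken by index. A shortlist of size $n$ succeeds exactly when $\mathcal R\le n$.

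### 3.3 The Asymptotic Regime

**Assumption 1.** As $D\to\infty$, for a fixed $\Lambda\ge1$,

$$
\operatorname{tr}\Sigma=D,\qquad \|\Sigma\|\le\Lambda,\qquad D/\Lambda\le m\le\Lambda D,\qquad N\to\infty,\qquad \log N=o(D).
$$

The trace condition only fixes the scale. The smallest eigenvalue may tend to zero at any rate.

## 4 The Best Achievable Fidelity

Write $\Sigma=V\operatorname{diag}(\lambda_j)V^\top$. The **water-filled system** is the coordinate system of $W_*x$, where

$$
W_*=O\,\operatorname{diag}_{m\times D}\!\Big(\sqrt{(1-\theta/\lambda_j)_+}\Big)\,V^\top
$$

and $O$ is a Haar-random $m\times m$ orthogonal matrix.

**Theorem 1 (Water-filling law).**

(a) For all $D$, $m$ and $\Sigma$, every system with nonzero score has $|F|\le F_*$.

(b) Under Assumption 1, the water-filled system has $F-F_*\to0$ in probability.

*Proof sketch.* The bilinear part of $S$ has coefficient matrix $X=\sum_iw_ia_ib_i^\top$. Each higher Hermite component can be rearranged into a matrix of rank at most $m$ and trace $\|X\|_*$. Hence $\operatorname{Var}S\ge\|X\|_F^2+c\|X\|_*^2/m$, and optimizing over $X$ gives (1). The full proof is in Appendix A. ∎

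In particular, separate query projections and per-bit weights give no asymptotic gain in fidelity.

## 5 From Fidelity to Recall

### 5.1 Well-Conditioned Systems

A sequence of systems is **stable** if $\|A\|$, $\|B\|$, $\max_i|w_i|$ and $m/\operatorname{Var}S$ are bounded. The water-filled and randomly rotated systems are stable with probability tending to one (Appendix A.3). If $\Sigma$ has bounded condition number, the coordinate system of every orthonormal basis is stable.

**Theorem 2 (Shortlist law).** Under Assumption 1, every stable sequence of systems with $F\ge0$ satisfies

$$
\frac{\log\mathcal R}{\log N}-(1-F^2)\longrightarrow0\quad\text{in probability.}
$$

The same holds for the rank of the $k$th nearest neighbor, for each fixed $k$.

The proof is in Appendix B.

### 5.2 Arbitrary Linear Maps

Theorems 1 and 2 do not by themselves identify the best design. In an unstable system, a small cluster of nearly parallel hyperplanes can dominate the variance, and correlation then says little about the tails. The next theorem shows that such systems gain nothing.

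**Theorem 3 (Optimal shortlist exponent).** Let Assumption 1 hold, let $\tilde q=q$, and fix $\varepsilon>0$.

(a) With the supremum taken over all symmetric systems of length $m$,

$$
\limsup_{D\to\infty}\ \sup\ \Pr\big[\mathcal R\le N^{\gamma_*-\varepsilon}\big]<1 .
$$

(b) The water-filled system has $\Pr[\mathcal R\le N^{\gamma_*+\varepsilon}]\to1$.

*Proof sketch.* Part (b) follows from Theorems 1 and 2. For (a), we reveal a noisy observation of $z$ in a subspace of small proportional dimension. It can be chosen so that, conditionally, the hyperplanes form a well-conditioned arrangement with shifted thresholds.

If the hyperplane normals lie mostly in that subspace, the code carries too little information to find the neighbor. Otherwise the conditional score has Gaussian tails, and its variance still obeys the bound behind Theorem 1. Competitors can imitate the neighbor inside the subspace at little cost and overtake it outside. The full proof is in Appendix C. ∎

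## 6 The Price of Random Rotation

Let $m=D$, and measure anisotropy by $\kappa=D\|\Sigma\|_F^2/(\operatorname{tr}\Sigma)^2\ge1$.

**Theorem 4 (Sharp price of rotation).** Let Assumption 1 hold.

(a) The coordinate system of $Qx$, with $Q$ Haar-random, has $\mathcal R=N^{\gamma_{\rm rot}+o_P(1)}$, where

$$
\gamma_{\rm rot}=\frac{c}{\kappa+c}\le(1+c)\,\gamma_* .
$$

(b) For every $\varepsilon>0$ there is a sequence of covariances of bounded condition number for which the unrotated coordinate system has exponent $\gamma_{\rm axes}=1-F^2$ with $\gamma_{\rm rot}\ge(1+c-\varepsilon)\gamma_{\rm axes}$.

(c) Let $R$ be the correlation matrix of the coordinates of $x$, and let $\kappa_R=\|R\|_F^2/D$. The unrotated system satisfies $1-F^2\ge c/(\kappa_R+c)$. If $\Sigma$ is diagonal, it has $F^2=1/((1+c)\kappa)$.

The proof is in Appendix D.

## 7 Design Implications

| Score | $c$ | Exponent at $\Sigma=I$, $m=D$ | Price $1+c$ |
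|---|---|---|---|
| Sign against sign (Hamming) | $\pi^2/4-1$ | 0.595 | 2.467 |
| Sign against an unquantized query | $\pi/2-1$ | 0.363 | 1.571 |
| Sign and magnitude on both sides | 0.434 | 0.303 | 1.434 |

The second row is a RaBitQ-type score without the per-vector correction. The third uses the levels $\pm1,\pm2$ of Xiao (2026), with each coordinate thresholded at its own mean absolute value.

The risks of the two standard strategies are unequal. Rotation loses at most a fixed factor in the exponent. Keeping the axes can lose everything: for diagonal $\Sigma$ with large $\kappa$, the unrotated exponent is near one and the rotated exponent is near zero.

Theorem 4(c) also gives a quick test. The native axes can have asymptotically higher fidelity than a random rotation only if $\kappa_R>\kappa$, that is, only if standardizing the coordinates makes the data more anisotropic.

When $\Sigma$ is known, $W_*$ matches or beats both strategies. It costs one matrix multiplication, as a dense rotation does, and leaves the scoring routine unchanged.

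## 8 Conclusion

In the Gaussian model, the best shortlist exponent for Hamming ranking of sign codes depends only on the covariance spectrum and the number of bits. Shrinking the spectrum and then rotating attains it. At one bit per dimension, a rotation chosen without looking at the data comes within the sharp factor $\pi^2/4$.

**Limitations.** We assume centered, jointly Gaussian vectors, which is stronger than the marginal Gaussianity assumed by Xiao (2026). Queries are independent of the database, so planted neighbors are not modeled. Nonlinear encoders, nonlinear decoders and coordinate-dependent quantizers are not covered. The last exclusion includes a shared magnitude threshold on coordinates of unequal variance.

Theorem 3(a) keeps the success probability away from one but does not send it to zero. For non-symmetric systems, we prove optimality of the exponent only among stable designs. The shortlist results are asymptotic, and we report no experiments.

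## Appendix A: Proof of Theorem 1 (Water-Filling Law)

For standard normal variables with correlation $\rho$, the Hermite expansion gives

$$
K_q(\rho):=\mathbb E\,q(Z)q(Z')=\sum_{p\text{ odd}}\alpha_p\rho^p,\qquad
\alpha_p\ge0,\quad\alpha_1=1,\quad\sum_p\alpha_p=\mathbb E\,q(Z)^2 .
$$

Define $\tilde\alpha_p$ in the same way for $\tilde q$. Then $\sum_{(p,r)\ne(1,1)}\alpha_p\tilde\alpha_r=c$. Scalar functions act entrywise, and $\circ$ denotes the entrywise product. Put

$$
\mathcal Q(X)=\|X\|_F^2+\frac cm\|X\|_*^2,\qquad \mu_j=(\lambda_j-\theta)_+\quad(j\le m).
$$

### A.1 Two Matrix Inequalities

**Lemma 5.** Let $x_i,y_i\in\mathbb R^D$ for $i\le m$, and let $G\succeq0$ have unit diagonal. Then

$$
\sum_{i,j}\langle x_i,x_j\rangle\langle y_i,y_j\rangle G_{ij}^2\ \ge\ \frac1m\Big\|\sum_ix_iy_i^\top\Big\|_*^2 .
$$

*Proof.* Write $G_{ij}=\langle e_i,e_j\rangle$ with unit vectors $e_i$. By the singular value decomposition, some orthogonal $O$ satisfies $\sum_i\langle Ox_i,y_i\rangle=\|\sum_ix_iy_i^\top\|_*$. The matrix $Y=\sum_i(Ox_i\otimes e_i)(y_i\otimes e_i)^\top$ has this number as its trace, and its rank is at most $m$. The left side equals $\|Y\|_F^2\ge(\operatorname{tr}Y)^2/m$. ∎

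**Lemma 6.** If $\operatorname{rank}X\le m$, then $|\langle X,\Sigma\rangle|\le F_*\|\Sigma\|_F\sqrt{\mathcal Q(X)}$. Equality holds for positive multiples of $V\operatorname{diag}(\mu_j)V^\top$, padded with zeros if $m<D$.

*Proof.* Let $s_j$ be the singular values of $X$. By von Neumann's trace inequality and $\lambda_j\le\mu_j+\theta$,

$$
|\langle X,\Sigma\rangle|\le\sum_{j\le m}\lambda_js_j\le\sum_j\mu_js_j+\frac cm\Big(\sum_j\mu_j\Big)\Big(\sum_js_j\Big).
$$

The right side is an inner product of $\mu$ and $s$. In this inner product, $s$ has squared norm $\mathcal Q(X)$, and $\mu$ has squared norm $\sum_j\mu_j(\mu_j+\theta)=F_*^2\|\Sigma\|_F^2$. Cauchy–Schwarz gives the bound. Every step is an equality for the stated matrices. ∎

### A.2 Part (a): The Upper Bound

Let $X=\sum_iw_ia_ib_i^\top$, $R=AA^\top$ and $\tilde R=BB^\top$. Since $\mathbb E[q(\langle a,z\rangle)z]=a$, we have $\operatorname{Cov}(S,T)=\langle X,\Sigma\rangle$. Also $\operatorname{Var}T=\|\Sigma\|_F^2$, and

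$$
\operatorname{Var}S=\sum_{p,r\text{ odd}}\alpha_p\tilde\alpha_r\sum_{i,j}w_iw_jR_{ij}^p\tilde R_{ij}^r. \tag{2}
$$

The term $(p,r)=(1,1)$ equals $\|X\|_F^2$. To each other inner sum, apply Lemma 5 with $x_i=w_ia_i$, $y_i=b_i$ and $G=R^{\circ(p-1)/2}\circ\tilde R^{\circ(r-1)/2}$. This gives $\operatorname{Var}S\ge\mathcal Q(X)$, and Lemma 6 completes the proof. ∎

### A.3 Part (b): Attainment

If $A=B$ and $w_i=1$, then (2) gives

$$
0\le\operatorname{Var}S-\|R\|_F^2-cm\le c\sum_{i\ne j}R_{ij}^4. \tag{3}
$$

Let $M\succeq0$ have rank at most $m$, trace $m$ and bounded norm. Write $M=A_0^\top A_0$ with $A_0\in\mathbb R^{m\times D}$. Obtain $A$ by normalizing the rows of $OA_0$, where $O$ is Haar-random with rows $o_i$.

Apply Lévy's concentration inequality on the sphere to $o\mapsto o^\top A_0A_0^\top o$, at the uniformly distributed points $o_i$ and $(o_i\pm o_j)/\sqrt2$. With probability tending to one, every entry of $OA_0A_0^\top O^\top-I$ is $O(\sqrt{\log m/m})$.

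On this event $\|A^\top A-M\|=o(1)$, and the right side of (3) is $o(m)$. Hence the system is stable, $F\ge0$, and

$$
F^2=\frac{\langle M,\Sigma\rangle^2}{\|\Sigma\|_F^2\,\mathcal Q(M)}+o(1). \tag{4}
$$

The water-filled system is the case $M=(m/\tau)V\operatorname{diag}(\mu_j)V^\top$, where $\tau=\sum_j\mu_j$. We have $\tau\ge\sum_{j\le m}\lambda_j-m\theta\ge\min(m,D)-c\tau$, so $\|M\|$ is bounded. The equality case of Lemma 6 turns (4) into $F^2=F_*^2+o(1)$. ∎

## Appendix B: Proof of Theorem 2 (Shortlist Law)

### B.1 Gaussian Tools

Let $g$ be standard Gaussian, and let $U$ have unit rows $u_i$ with $\|U\|^2\le L$. Besides Gaussian concentration and the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$, we use four known facts.

- **(G1)** $\operatorname{Var}\sum_i\phi_i(\langle u_i,g\rangle)\le L\sum_i\operatorname{Var}\phi_i(Z)$. This follows from the Hermite expansion and Schur's bound $\|(UU^\top)^{\circ p}\|\le\|UU^\top\|$ for $p\ge1$.
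- **(G2)** For $f_i\ge0$, we have $\mathbb E\prod_if_i(\langle u_i,g\rangle)\le\prod_i(\mathbb Ef_i(Z)^L)^{1/L}$ (Chen et al., 2015).
- **(G3)** Tilting the law of $g$ by $e^{f}$, with $f$ being $a$-Lipschitz, changes the mean of a $b$-Lipschitz function by at most $ab$. This combines the Gaussian log-Sobolev and transport inequalities (Boucheron et al., 2013).
- **(G4)** If $\Pr[g+\delta\in E]\ge\Phi(-s)$, then $\Pr[g\in E]\ge\Phi(-s-|\delta|)$, where $\Phi$ is the normal distribution function. This is the Neyman–Pearson lemma.

**Lemma 7 (Moderate deviations).** Fix $L$. Let $Y=\sum_{i\le m}\beta_i\phi_i(\langle u_i,g\rangle)$, where the $\phi_i$ are monotone and

$$
\|U\|^2\le L,\qquad|\phi_i|\le L,\qquad\sum_i\beta_i^4\le Lm,\qquad v:=\operatorname{Var}Y\ge m/L .
$$

If $s\to\infty$ and $s=o(\sqrt m)$, then, uniformly over such $Y$,

$$
\log\Pr[Y-\mathbb EY>s\sqrt v]=-(1+o(1))\,s^2/2 .
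$$

The same holds with $\ge$ in place of $>$.

*Proof.* Write $\psi_Y(\lambda)=\log\mathbb Ee^{\lambda(Y-\mathbb EY)}$. We show that $\psi_Y(\lambda)=\lambda^2v/2+o(\lambda^2m)$ along every sequence with $\lambda\to0$. Taking $\lambda$ to be a fixed real multiple of $s/\sqrt v$, the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998) then gives the claim.

*Step 1: Smoothing.* Fix $\omega\in(0,1)$ and put $\phi_i^\omega(x)=\mathbb E\phi_i(x+\omega Z)$. Monotonicity and boundedness give $\mathbb E(\phi_i-\phi_i^\omega)^2(Z)\le C\omega$. Let

$$
Y_1=\sum_{|\beta_i|\le1/\omega}\beta_i\phi_i^\omega(\langle u_i,g\rangle),\qquad Y_2=Y-Y_1 .
$$

Apply (G2) to $e^{\lambda(Y_2-\mathbb EY_2)}$. For the terms with $|\beta_i|\le1/\omega$, use $e^x\le1+x+x^2$ on $|x|\le1$. For the others, use Hoeffding's lemma and $\sum_{|\beta_i|>1/\omega}\beta_i^2\le\omega^2Lm$. This gives $\psi_{Y_2}(\lambda)\le C\omega\lambda^2m$ for small $\lambda$, with $C$ independent of $\omega$. By (G1), also $\operatorname{Var}Y_2\le C\omega m$.

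*Step 2: The smooth part.* We have $|\nabla Y_1|\le C_\omega\sqrt m$ and $\|\nabla^2Y_1\|\le C_\omega$. With $g'$ an independent copy of $g$, define

$$
\Gamma(g)=\int_0^1\big\langle\nabla Y_1(g),\ \mathbb E_{g'}\nabla Y_1(ug+\sqrt{1-u^2}\,g')\big\rangle\,du .
$$

The Gaussian covariance identity gives $\mathbb E\Gamma=\operatorname{Var}Y_1$ and $\psi_{Y_1}'(\lambda)=\lambda\,\mathbb E_\lambda\Gamma$, where $\mathbb E_\lambda$ is the mean under the tilt $e^{\lambda Y_1}$. The function $\Gamma$ is $O_\omega(\sqrt m)$-Lipschitz. Hence (G3) gives $\psi_{Y_1}(\lambda)=\frac12\lambda^2\operatorname{Var}Y_1+O_\omega(|\lambda|^3m)$.

*Step 3: Recombination.* For conjugate exponents $r,r'$, Hölder's inequality gives

$$
r\,\psi_{Y_1}(\lambda/r)-\tfrac r{r'}\,\psi_{Y_2}(-r'\lambda/r)\ \le\ \psi_Y(\lambda)\ \le\ \tfrac1r\psi_{Y_1}(r\lambda)+\tfrac1{r'}\psi_{Y_2}(r'\lambda).
$$

Subtract $\lambda^2v/2$ and divide by $\lambda^2m$. Let $m\to\infty$, then $\omega\to0$, then $r\to1$. ∎

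**Lemma 8.** Let $B$ have unit rows, and let $H\in\mathbb R^{m\times D}$. If $\|H\|_F^2=O(m)$ and $\|B\|^2+\|H\|^2=o(m)$, then

$$
\langle\tilde q(Bz'),Hz'\rangle=\langle B,H\rangle+o_P(m).
$$

*Proof.* The mean is $\langle B,H\rangle$. Replacing $\tilde q$ by a Lipschitz function within $\omega$ in Gaussian $L^2$ changes the variable by $O(\omega m)$ in $L^1$. After the replacement, Poincaré bounds the variance by $C_\omega m(\|B\|^2+\|H\|^2)=o(m^2)$. Let $\omega\to0$. ∎

### B.2 The Nearest Neighbor as a Shifted Gaussian

For a given query, write $S(z)=\langle\beta,q(Az)\rangle$ with $\beta_i=w_i\tilde q(\langle b_i,z'\rangle)$. Put

$$
t=\sqrt{2\log N}=o(\sqrt m),\qquad e=\Sigma z'/|\Sigma z'|,\qquad\delta=te .
$$

Gaussian concentration gives $|\Sigma z'|=(1+o_P(1))\|\Sigma\|_F$, and $\|\Sigma\|_F^2\asymp m$.

**Lemma 9.** Consider any system with bounded weights. Its whitened nearest neighbor $z_*$ can be coupled with a standard Gaussian $z$, independent of $z'$, so that the following hold.

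(a) $S(z_*)=S(z+\delta)+O_P(\sqrt m)$.

(b) The codewords $q(Az_*)$ and $q(Az)$ differ in $O_P(t\sqrt m)$ positions.

(c) For every deterministic orthogonal projection $\Pi$, we have $|A\Pi\delta|=O_P(t)$ and

$$
\mathbb E[S(z+\Pi\delta)\mid z']=\langle\beta,A\Pi\delta\rangle+O_P(t^2).
$$

*Proof.* We start with (c). Each $\langle a_i,\Pi\Sigma z'\rangle$ is Gaussian with variance at most $\Lambda^2$. Hence $\sum_i(1+|\beta_i|)\langle a_i,\Pi e\rangle^2=O_P(1)$. Combine this with $|\mathbb Eq(Z+u)-u|\le Cu^2$.

Given $z'$, the neighbor is selected by its component along $e$. This component is a maximum of $N$ standard normals, so it equals $t+o_P(1)$. The component orthogonal to $e$ is an independent standard Gaussian on $e^\perp$. Obtain $z$ by replacing the component along $e$ with a fresh standard normal. Then $z_*=z+\delta+\xi e$ with $\xi=O_P(1)$.

When $|\xi|\le h$, coordinate $i$ of the codes of $z_*$ and $z+\delta$ can differ only if $\langle a_i,z+\delta\rangle$ lies within $h|\langle a_i,e\rangle|$ of a jump of $q$. Given $z'$, this has probability at most $Ch|\langle a_i,e\rangle|$. Summing with weights $|\beta_i|$ gives at most $Ch\,|\beta|\,|Ae|=O_P(h\sqrt m)$, which proves (a). Comparing $z_*$ with $z$ in the same way, with unit weights and $t+h$ in place of $h$, proves (b). ∎

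### B.3 Completing the Proof

By (G1), $\operatorname{Var}(S(z+\delta)\mid z')=O_P(m)$. Apply Lemma 9 with $\Pi=I$, and Lemma 8 with $H=\operatorname{diag}(w)A\Sigma$. We obtain

$$
S(z_*)=t\,\frac{\langle X,\Sigma\rangle}{\|\Sigma\|_F}+o_P(t\sqrt m)=(F+o_P(1))\,t\sqrt{\operatorname{Var}S}. \tag{5}
$$

Given $z'$, a database score has mean zero and standard deviation $|K_q(R)^{1/2}\beta|$, and $\|K_q(R)\|=O(1)$. Replacing $\tilde q$ as in Lemma 8 changes this standard deviation by $O(\omega\sqrt m)$ in $L^2$, and makes it an $O_\omega(1)$-Lipschitz function of $z'$. Therefore $\operatorname{Var}(S\mid z')=(1+o_P(1))\operatorname{Var}S$.

Since $\sum_i\beta_i^4=O_P(m)$, Lemma 7 applies conditionally on $z'$. For $u$ in a compact subset of $(0,\infty)$, the number of database scores above $ut\sqrt{\operatorname{Var}S}$ is thus conditionally binomial with mean $N^{1-u^2+o_P(1)}$.

Taking $u=F+\varepsilon$ and using (5) gives $\mathcal R\ge N^{1-(F+\varepsilon)^2-o_P(1)}$. If $F\ge2\varepsilon$, taking $u=F-\varepsilon$ gives $\mathcal R\le N^{1-(F-\varepsilon)^2+o_P(1)}$. If $F<2\varepsilon$, use $\mathcal R\le N$. Now let $\varepsilon\to0$.

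For fixed $k$, the $k$th largest of $N$ standard normals is also $t+o_P(1)$, so the same argument covers the $k$th neighbor. ∎

## Appendix C: Proof of Theorem 3 (Optimal Shortlist Exponent)

Part (b) follows from Appendix A.3 and Theorem 2. We prove part (a).

### C.1 Conditioning an Arbitrary Arrangement

**Lemma 10.** Let $a_1,\dots,a_m\in\mathbb R^D$ be unit vectors such that any $D$ or fewer are linearly independent. Let $L>\max(1,m/D)$. There is a matrix $0\prec P\preceq I$ such that

$$
\operatorname{rank}(I-P)\le m/L,\qquad
\sum_iu_iu_i^\top\preceq LI,\quad\text{where }u_i=\frac{P^{1/2}a_i}{|P^{1/2}a_i|}.
$$

*Proof.* We minimize $\Psi(P)=\sum_i\log(a_i^\top Pa_i)-L\log\det P$ over $0\prec P\preceq I$.

*Existence.* By independence, there is $\eta\in(0,1)$ such that every subspace of dimension $d<D$ has at most $d$ of the $a_i$ within distance $\eta$. Write the eigenvalues of $P$ as $e^{-\ell_j}$, with $0=\ell_0\le\ell_1\le\dots\le\ell_D$. Let $j(i)$ be the least $j$ for which the projection of $a_i$ on the first $j$ eigenvectors has length at least $\eta$. Then $a_i^\top Pa_i\ge\eta^2e^{-\ell_{j(i)}}$.

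The count $n_j=\#\{i:j(i)>j\}$ is at most $D-j$ for $j\ge1$, and $n_0=m<LD$. Summation by parts gives

$$
\Psi(P)\ge2m\log\eta+\sum_{j=0}^{D-1}(\ell_{j+1}-\ell_j)\big(L(D-j)-n_j\big).
$$

The factors $L(D-j)-n_j$ are bounded below by a positive number. So $\Psi\to\infty$ as $\ell_D\to\infty$, and a minimizer exists.

*Optimality.* Let $G$ be the gradient of $\Psi$ at the minimizer. Every negative semidefinite direction is feasible, so $G\preceq0$. The direction $I-P$ is also feasible, so $\langle G,I-P\rangle\ge0$, which forces $G(I-P)=0$.

Thus $P^{1/2}GP^{1/2}=\sum_iu_iu_i^\top-LI$ is negative semidefinite and vanishes on the range of $I-P$. Since $\sum_iu_iu_i^\top$ has trace $m$, this range has dimension at most $m/L$. ∎

### C.2 The Lower Bound

Suppose that a sequence of symmetric systems has $\Pr[\mathcal R\le N^{\gamma_*-\varepsilon}]\to1$. We derive a contradiction, passing to subsequences freely. Since $\mathcal R\ge1$, we have $\gamma_*\ge\varepsilon$ eventually.

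For fixed $D$ and $N$, the success probability is continuous in $A$, because almost surely no projection falls on a jump of $q$. We may therefore assume that the $a_i$ satisfy the hypothesis of Lemma 10.

We choose constants in this order: $\varepsilon_1>0$ small in terms of $\varepsilon$ and $\Lambda$, then $L$ large, then $\omega$ small. Take $P$ and $u_i$ from Lemma 10. Let $\Pi$ be the projection onto $\ker(I-P)$, so that $\Pi^\perp=I-\Pi$ has rank at most $m/L$. Throughout, $z$ and $\delta$ are as in Lemma 9.

**Step 1: No direction dominates, that is, $\|A\|^2=o(m)$.** Otherwise (3) gives $\operatorname{Var}S\ge\|A\|^4=\Omega(m^2)$ along a subsequence. The score is symmetric and bounded by $Cm$, so $S(z)\le-\Omega(m)$ with probability bounded below. By Lemma 9(b), $S(z_*)<0$ with probability bounded below.

Given the query, each database score is nonnegative with probability at least $1/2$. So $\mathcal R\ge N/3$ with probability bounded below, a contradiction.

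**Step 2: The normals do not collapse, that is, $\sum_i|\Pi a_i|^2>\omega m$ eventually.** Suppose the opposite along a subsequence.

If $q$ has $J$ jumps, the vector $q(A\Pi^\perp z)$ is determined by at most $Jm$ affine hyperplanes in dimension at most $m/L$. Almost surely it takes one of at most $(\mathrm eJL)^{m/L}$ values.

For any $h>0$, its $i$th entry differs from that of $q(Az)$ with probability at most $Ch+|\Pi a_i|^2/h^2$. With $h=\omega^{1/3}$, the expected number of differences is at most $C\omega^{1/3}m$. Apply Markov's inequality and Lemma 9(b). For $L$ large and $\omega$ small, the codeword $q(Az_*)$ then lies, with probability at least $2/3$, in a deterministic set $\mathcal C$ of size at most $\exp(\varepsilon_1D)$.

Call $s\in\mathcal C$ *heavy* if $\Pr[q(Az)=s]\ge\exp(-2\varepsilon_1D)$. The probability that some database vector has a non-heavy codeword in $\mathcal C$ is at most $N\exp(-\varepsilon_1D)=o(1)$. For heavy $s$, define

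$$
p(s,z')=\Pr\big[z^\top\Sigma z'\ge(1-\varepsilon_1)t\|\Sigma\|_F\ \big|\ q(Az)=s,\ z'\big],
$$

and set $p=0$ for all other codewords.

To bound $\mathbb E_{z'}p(s,z')^2$, draw $z_1,z_2$ independently, each conditioned on having the heavy codeword $s$. By Gaussian concentration,

$$
|\Sigma(z_1+z_2)|\le\sqrt2\,\big(1+\Lambda\sqrt{10\varepsilon_1}\big)\|\Sigma\|_F
$$

except with probability at most $\exp(4\varepsilon_1D)\exp(-5\varepsilon_1D)$. If both exact scores pass the threshold, then $\langle\Sigma(z_1+z_2),z'\rangle\ge2(1-\varepsilon_1)t\|\Sigma\|_F$. The Gaussian tail bound in $z'$ gives $\mathbb Ep^2\le N^{-2+C_\Lambda\sqrt{\varepsilon_1}}$ for large $D$.

The shortlist is a function of $z'$ and the database codewords $s_1,\dots,s_N$, and its size is at most $N^{1-\varepsilon}$. The neighbor passes the threshold with probability tending to one. By Cauchy–Schwarz, the success probability is at most

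$$
\tfrac13+o(1)+\mathbb E\sum_{j\in\text{shortlist}}p(s_j,z')
\ \le\ \tfrac13+o(1)+\big(N^{1-\varepsilon}\cdot N\,\mathbb Ep^2\big)^{1/2}.
$$

This equals $1/3+o(1)$ when $C_\Lambda\sqrt{\varepsilon_1}<\varepsilon$, a contradiction.

**Step 3: The conditional variance obeys the water-filling bound.** Write $z=z_0+P^{1/2}g$, where $z_0\sim\mathcal N(0,I-P)$ and $g\sim\mathcal N(0,I)$ are independent of each other and of $z'$. With $\sigma_i=|P^{1/2}a_i|$,

$$
\langle a_i,z\rangle=\langle a_i,z_0\rangle+\sigma_i\langle u_i,g\rangle .
$$

Given $(z_0,z')$, the score is therefore a sum of the form treated in (G1) and Lemma 7.

Let $\bar v=\mathbb E\operatorname{Var}(S(z)\mid z_0,z')$ and $R_0=A(I-P)A^\top$. Using two conditionally independent copies of $z$, we find

$$
\bar v=\big\langle K_q(R)-K_q(R_0),\ K_q(R)\big\rangle .
$$

We have $0\preceq R_0\preceq R$ and $R-R_0\succeq A\Pi A^\top$. The Schur product theorem gives

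$$
R^{\circ p}-R_0^{\circ p}\ \succeq\ (R-R_0)\circ R^{\circ(p-1)}\ \succeq\ (A\Pi A^\top)\circ R^{\circ(p-1)} .
$$

Consequently

$$
\bar v\ge\sum_{p,r\text{ odd}}\alpha_p\alpha_r\sum_{i,j}\langle\Pi a_i,\Pi a_j\rangle R_{ij}^{p+r-1}.
$$

Put $X=\sum_i\Pi a_ia_i^\top$. Lemma 5 with $x_i=\Pi a_i$, $y_i=a_i$ and $G=R^{\circ(p+r-2)/2}$ gives $\bar v\ge\mathcal Q(X)$, as in Appendix A.2. Step 2 gives $\|X\|_*\ge\operatorname{tr}X>\omega m$. Together with Lemma 6,

$$
\bar v\ge c\,\omega^2m,\qquad\langle X,\Sigma\rangle\le F_*\|\Sigma\|_F\sqrt{\bar v}. \tag{6}
$$

**Step 4: The score of the neighbor.** Let $\delta_0=\Pi^\perp\delta$. Since $\mathbb E|\Pi^\perp\Sigma z'|^2\le\Lambda^2m/L$, Gaussian concentration gives $|\delta_0|\le\varepsilon_1t$ with probability tending to one, for $L$ large.

Let $\bar S$ and $v$ be the mean and variance of $S(z+\delta_0)$ given $(z_0,z')$. We claim that

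$$
S(z_*)=\bar S+t\,\frac{\langle X,\Sigma\rangle}{\|\Sigma\|_F}+o_P(t\sqrt m). \tag{7}
$$

By Lemma 9(a) and (G1), $S(z_*)=\bar S+\Delta+O_P(\sqrt m)$, where

$$
\Delta=\mathbb E[S(z+\delta)-S(z+\delta_0)\mid z_0,z']=\sum_i\beta_i\,\chi_i(\langle a_i,z_0\rangle).
$$

Here we have used $P^{1/2}\Pi=\Pi$, put $d_i=\langle u_i,\Pi\delta\rangle$, and set

$$
\chi_i(\xi)=\mathbb E\Big[q\big(\xi+\langle a_i,\delta_0\rangle+\sigma_i(Z+d_i)\big)-q\big(\xi+\langle a_i,\delta_0\rangle+\sigma_iZ\big)\Big].
$$

Moving the shifts onto the normal density shows that $|\chi_i|\le C|d_i|$ and $|\chi_i'|\le C|d_i|/\sigma_i$. Also $\sum_id_i^2\le Lt^2$.

Put $\zeta=\|A\|/\sqrt m$, which tends to zero by Step 1. Given $z'$, split $\Delta$ according to the variance $1-\sigma_i^2$ of $\langle a_i,z_0\rangle$.

- The variables with $1-\sigma_i^2\ge\zeta$ have a correlation matrix of norm at most $\|A\|^2/\zeta=\zeta m$. By (G1), their part of $\Delta$ has variance at most $C\zeta mLt^2$.
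- Each remaining term has standard deviation at most $C|d_i|\sqrt\zeta$. By Cauchy–Schwarz, their part also has variance at most $C\zeta mLt^2$.

Hence $\Delta=\mathbb E[\Delta\mid z']+o_P(t\sqrt m)$. Lemma 9(c), applied to $I$ and to $\Pi^\perp$, gives $\mathbb E[\Delta\mid z']=\langle\beta,A\Pi\delta\rangle+O_P(t^2)$. By Step 1, Lemma 8 applies with $B=A$ and $H=A\Pi\Sigma$. This proves (7).

**Step 5: The shift preserves the variance.** Given $z'$, (G1) and the jump estimate in the proof of Lemma 9 yield

$$
\mathbb E\big[\operatorname{Var}\big(S(z+\delta_0)-S(z)\mid z_0,z'\big)\ \big|\ z'\big]\le CL\min\big(m,\ \sqrt m\,|A\delta_0|\big).
$$

The right side has mean $o(m)$ by Lemma 9(c). Since $v$ and $\bar v$ are at most $CLm$, the triangle inequality gives $\mathbb Ev=\bar v+o(m)$.

By (6) and the bound $v\le CLm$, the event $\mathcal G=\{v\ge(1-\varepsilon_1)\bar v\}$ has probability at least $2\eta$, for some $\eta>0$ independent of $D$. Call a query *good* if $\Pr[\mathcal G\mid z']\ge\eta$ and $|\delta_0|\le\varepsilon_1t$. Good queries have probability at least $\eta-o(1)$.

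**Step 6: Competitors overtake the neighbor.** For a good query, let $h_0$ be a median of $\bar S$ conditional on $z'$ and $\mathcal G$. Set

$$
h_1=h_0+(F_*+\varepsilon_1)\,t\sqrt{\bar v}.
$$

By (6) and (7), with probability at least $\eta^2/2-o(1)$, the query is good and $S(z_*)\le h_1$.

Now fix a good query. With conditional probability at least $\eta/2$, both $\mathcal G$ and $\bar S\ge h_0$ hold. Applying Lemma 7 conditionally on each such $z_0$ gives

$$
\Pr[S(z+\delta_0)>h_1\mid z']\ge\exp\big(-(1+o(1))s^2/2\big),\qquad s=\frac{(F_*+\varepsilon_1)\,t}{\sqrt{1-\varepsilon_1}} .
$$

We remove the shift by (G4). For $\varepsilon_1$ small and $D$ large, uniformly over good queries,

$$
\Pr[S(z)>h_1\mid z']\ge\exp\big(-(1+o(1))(s+\varepsilon_1t)^2/2\big)\ge N^{-F_*^2-\varepsilon/2}.
$$

The threshold $h_1$ depends only on the query. So the number of database scores above $h_1$ is conditionally binomial, with mean at least $N^{\gamma_*-\varepsilon/2}\to\infty$. It exceeds $N^{\gamma_*-\varepsilon}$ with conditional probability tending to one.

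Hence $\Pr[\mathcal R>N^{\gamma_*-\varepsilon}]\ge\eta^2/2-o(1)$, a contradiction. ∎

## Appendix D: Proof of Theorem 4 (Price of Rotation)

### D.1 Part (a): The Upper Bound

Taking $M=\Sigma$ in (4) gives $F^2=\kappa/(\kappa+c)+o(1)$, and Theorem 2 gives the exponent. With $\tau=\sum_j\mu_j$, equation (1) and Cauchy–Schwarz yield

$$
\gamma_*\|\Sigma\|_F^2=\sum_j(\lambda_j-\mu_j)^2+\frac{c\tau^2}D\ \ge\ \frac{(D-\tau)^2+c\tau^2}{D}\ \ge\ \frac{cD}{1+c}.
$$

Since $\|\Sigma\|_F^2=\kappa D$, we get $(1+c)\gamma_*\ge c/\kappa\ge\gamma_{\rm rot}$. ∎

### D.2 Part (b): Sharpness

Both exponents are invariant under rescaling $\Sigma$, so we drop the trace normalization. Put $s=1/(1+c)$, fix an integer $j\ge2$, and let $D$ run through the multiples of $j^5$.

Split the coordinates into independent groups of size $j^5$. In each group, $j^4$ coordinates have variance $s$ and pairwise correlation $1/j$. All other coordinates are independent with variance one. The condition number depends only on $j$ and $c$, so the unrotated system is stable.

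For this system $A^\top A=R$. The matrix $\Sigma-sR$ vanishes on the correlated blocks, and $\sum_{i\ne l}R_{il}^4\le D/j$. By (3),

$$
\gamma_{\rm axes}\|\Sigma\|_F^2\le\mathbb E(T-sS)^2\le(1-s)^2D+s^2cD(1+1/j)=\Big(\frac c{1+c}+O(1/j)\Big)D .
$$

On the other hand, $(1-1/j)D\le\operatorname{tr}\Sigma\le D$ and $\kappa\ge s^2j$. Therefore

$$
\gamma_{\rm rot}\|\Sigma\|_F^2=\frac{c(\operatorname{tr}\Sigma)^2}{D}\cdot\frac{\kappa}{\kappa+c}\ge\big(c-O(1/j)\big)D .
$$

The ratio $\gamma_{\rm rot}/\gamma_{\rm axes}$ is at least $1+c-O(1/j)$. Take $j$ large. ∎

### D.3 Part (c): The Unrotated System

Here $X=A^\top A$ has $\|X\|_F=\|R\|_F$ and $\|X\|_*=D$. Cauchy–Schwarz and $\operatorname{Var}S\ge\mathcal Q(X)$ give

$$
F^2\le\frac{\|R\|_F^2}{\|R\|_F^2+cD}=\frac{\kappa_R}{\kappa_R+c}.
$$

If $\Sigma$ is diagonal, then $A=I$, $\operatorname{Cov}(S,T)=D$, $\operatorname{Var}S=(1+c)D$ and $\operatorname{Var}T=\kappa D$. Hence $F^2=1/((1+c)\kappa)$. ∎
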